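# Uniform Almost Sure Convergence of Losses in a Repeated Decision Problem: A Proof by Time Reversal

Claude

*Autonomous unpublished manuscript*

Jílovec's two theorems on the losses in a repeated statistical decision problem with finitely many parameters and decisions are derived from one exchangeability argument and Doob's inequality. The theorem for decisions based on past estimates is proved under its original hypotheses. The theorem for decisions that also use the current estimate is proved when the pairs (observation, estimate) are independent or the estimates are bounded; an example shows that its printed hypotheses alone do not suffice.

## INTRODUCTION

A statistician meets the same decision problem again and again. The parameter and decision spaces are finite, and the parameter values form an arbitrary fixed sequence. Every step supplies an observation and an unbiased, square integrable estimate of the unit vector representing the current parameter. The statistician uses the Bayes decision against the mean of the available estimates. The total loss is compared with $n\varrho(\bar a_n)$, where $\varrho$ is the Bayes envelope and $\bar a_n$ is the empirical distribution of the first $n$ parameters.

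The risks of such procedures were studied by Hannan [7] and Van Ryzin [12], and their losses by Samuel [11]. For independent, non-degenerate estimates, Jílovec [8, Theorems 3 and 4] obtained

$$b_n\big(\text{total loss in } n \text{ steps}-n\varrho(\bar a_n)\big)\to0\quad\text{a.s.},$$

uniformly in the parameter sequence, for every positive monotone sequence with $\sum b_n^2<\infty$. The main work there is to show that a new estimate rarely changes the decision. The probability of a change is bounded by the Kolmogorov–Rogozin inequality, made uniform over directions. The joint probability of changes at two steps is then bounded by repeated conditioning. For the second theorem this is done again with an independent copy of the estimates.

Later work on related procedures also bounds the probability of a change step by step, through binomial probabilities [4] or the Littlewood–Offord theorem [9]. For Gaussian perturbations, integration by parts and symmetry yield bounds on the expected regret [1], [2], [13].

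The proof below needs no bound on the probability of a change at a given step or pair of steps, and no inequality for concentration functions. Let $H_i$ be the sum of the first $i$ estimates and $z_i$ the error of the $i$-th. For any uniformly bounded Borel mappings $\varphi_i$, the sum

$$\sum_{i=1}^n z_i\cdot\varphi_i(H_i)$$

has order $\sqrt n$ in mean square, because it is nearly a martingale when read backwards. One choice of $\varphi_i$ counts the changes of decision, and another identifies the Bayes envelope. Both theorems follow, with a maximal inequality that is stronger than the asserted convergence. The second requires an independence condition that is tacit in [8], or else bounded estimates.

Several ingredients are borrowed. The telescoping of $\varrho$ goes back to [7]. The reduction to pairs of decisions and the dyadic blocks appear in [8]. The symmetry used is that of the reversed-martingale proof of the strong law [5], and the comparison of forward and backward sums is a discrete counterpart of the methods of [10] and [6]. The truncated linear function in Lemma 4 comes from Stein's concentration argument [3, Chapter 3].

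## PREREQUISITES

Let $A$ and $D$ be finite non-empty sets, $w$ a real loss function on $A\times D$, and $\nu_m$, $m\in A$, probability measures on a sample space $X$. Let $f_m\ge0$ be the density of $\nu_m$ with respect to $\nu=\sum_m\nu_m$. The Euclidean space $R^A$ has coordinates $(\xi)_m$, inner product $\xi\cdot\eta$ and norm $\|\xi\|$. Indicators are denoted by $\chi$. Put

$$\ell(x,d)=\{w(m,d)f_m(x)\}_{m\in A},\qquad \varrho(\xi)=\int\min_{d\in D}\xi\cdot\ell(x,d)\,d\nu(x).$$

An *optimal procedure* $\beta$, in the sense of [8], is specified by a linearly ordered set $D_0\subset D$ with two properties. For each $d\in D$ there is $d'\in D_0$ with $w(\cdot,d')\le w(\cdot,d)$. For distinct $d,d'\in D_0$, the difference $w(\cdot,d)-w(\cdot,d')$ takes both signs. The value $\beta(x,\xi)$ is the first element of $D_0$ minimizing $\xi\cdot\ell(x,d)$. We fix such a procedure and set

$$s(\xi)=\int\ell(x,\beta(x,\xi))\,d\nu(x).$$

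This mapping is bounded and Borel, and $\varrho(\xi)=\xi\cdot s(\xi)\le\xi\cdot s(\eta)$ for all $\xi,\eta$. Hence

$$y\cdot s(\xi+y)\le\varrho(\xi+y)-\varrho(\xi)\le y\cdot s(\xi).\tag{1}$$

For a parameter sequence $a=(m_1,m_2,\dots)$, let $a_i\in R^A$ be the coordinate unit vector belonging to $m_i$. To every $a$ there correspond independent observations $g_i$ with laws $\nu_{m_i}$, and a sequence of independent random vectors $h_i$ in $R^A$. Dependence on $a$ is suppressed. Let $\mathscr F_i$ be the σ-field generated by $g_k,h_k$, $k\le i$. The following conditions of [8] are assumed throughout, for all $a$ and $i$:

(i) $\mathsf Eh_i=a_i$;

(ii) the law of $h_i$ depends on $a$ and $i$ only through $m_i$;

(iii) $\mathsf E\|h_i\|^2<\infty$;

(iv) $g_i$ is independent of $\mathscr F_{i-1}$.

The last condition of [8] is assumed only where stated:

(v) for every $a$ and $i$, either the random variables $(h_i-a_i)_m$, $m\in A$, are linearly independent, or they become so when one index $m_0$ is omitted and $\sum_m(h_i)_m=1$.

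Bars denote arithmetic means, with $\bar h_0=0$. We write

$$z_i=h_i-a_i,\qquad H_i=h_1+\dots+h_i,\qquad \eta_i=H_{i-1}+a_i,$$

with $H_0=0$. Thus $H_i=\eta_i+z_i$ and $\beta(x,\bar h_i)=\beta(x,H_i)$.

Let $\mu_i$ be the law of $z_i$, let $L_i$ be the linear span of its support, and let $\Pi_i$ be the orthogonal projection onto $L_i$. Only finitely many laws occur. So there are constants $\sigma<\infty$ and $\gamma>0$, independent of $a$ and $i$, such that $\mathsf E\|z_i\|^2\le\sigma^2$ and

$$\int\min\{1,(u\cdot z)^2\}\,d\mu_i(z)\ge\gamma\qquad(u\in L_i,\ \|u\|=1).\tag{2}$$

Indeed, the integral is positive and continuous on the unit sphere of $L_i$. Finally, let

$$V=\{v\in R^A:\min_m(v)_m\le0\le\max_m(v)_m\}.$$

**Lemma 1.** (a) *If $d=\beta(x,\eta)$ differs from $d'=\beta(x,\eta+y)$, then $v=\ell(x,d)-\ell(x,d')$ satisfies $v\in V$, $v\cdot y>0$ and $|v\cdot\eta|\le v\cdot y$.*

(b) *Under* (v), *$|v\cdot a_i|\le2\|\Pi_iv\|$ for every $v\in V$.*

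Proof. (a) The second property of $D_0$ gives $v\in V$. Optimality gives $v\cdot\eta\le0\le v\cdot(\eta+y)$. One of these inequalities is strict, because ties are resolved in a fixed order.

(b) The vector $c=v-\Pi_iv$ satisfies $c\cdot z_i=0$ a.s. In the first case of (v), $c=0$. In the second, $\sum_{m\ne m_0}((c)_m-(c)_{m_0})(z_i)_m=0$ a.s., so all coordinates of $c$ are equal. In both cases the largest coordinate minus the smallest is the same for $v$ as for $\Pi_iv$. This number lies between $|v\cdot a_i|$ and $2\|\Pi_iv\|$. ∎

## SOME AUXILIARY RESULTS

Call a sequence of random variables $Z_n$, depending on $a$, *negligible* if

$$\mathsf E\max_{k\le n}Z_k^2\le Cn$$

with $C$ independent of $a$ and $n$. Write $Z_n\approx Z_n'$ if the difference is negligible. From now on, $\sum$ without limits means $\sum_{i=1}^n$.

Linear combinations of negligible sequences are negligible, and so is any sequence lying between two negligible ones. Doob's inequality [5] states that $\mathsf E\max_{k\le n}M_k^2\le4\mathsf EM_n^2$ for a square integrable martingale. Consequently, a sum of martingale differences with uniformly bounded second moments is negligible.

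**Lemma 2.** *Let $Z_n$ be negligible, and let $b_n>0$ be monotone with $\sum_{n=1}^\infty b_n^2<\infty$. Then $b_nZ_n\to0$ a.s. uniformly in $a$; that is, for every $\varepsilon>0$,*

$$\lim_{k\to\infty}\sup_aP\Big\{\sup_{n\ge k}|b_nZ_n|\ge\varepsilon\Big\}=0.$$

Proof. The sequence $b_n$ is non-increasing. Splitting into blocks $2^j\le n<2^{j+1}$ gives

$$\mathsf E\sup_{n\ge2^l}(b_nZ_n)^2\le C\sum_{j\ge l}2^{j+1}b_{2^j}^2.$$

The right side tends to zero by Cauchy's condensation test. Apply Chebyshev's inequality. ∎

The next lemma carries the argument.

**Lemma 3.** *Let $\varphi_i:R^A\to R^A$ be non-random Borel mappings, possibly depending on $a$, bounded uniformly in $a$ and $i$. Then*

$$\sum z_i\cdot\varphi_i(H_i)\approx0.$$

Proof. We may suppose $\|\varphi_i\|\le1$. Let $J_i=\{j\le i:m_j=m_i\}$, let $k_i$ be its cardinality, and put

$$\zeta_i=\frac1{k_i}\sum_{j\in J_i}z_j,\qquad\Delta_i=(z_i-\zeta_i)\cdot\varphi_i(H_i).$$

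Permuting the vectors $z_j$, $j\in J_i$, preserves the law of the whole sequence. It leaves $H_i$ unchanged. For $l>i$ it also leaves $z_l$, $H_l$ and $\zeta_l$ unchanged, since $J_l$ either contains $J_i$ or is disjoint from it. Hence all $z_j$, $j\in J_i$, have the same conditional expectation given $H_i,\Delta_{i+1},\Delta_{i+2},\dots$, and therefore

$$\mathsf E(\Delta_i\mid\Delta_{i+1},\Delta_{i+2},\dots)=0.$$

Thus $\Delta_n,\Delta_{n-1},\dots,\Delta_1$, in this order, are martingale differences with second moments at most $4\sigma^2$. Each sum $\Delta_1+\dots+\Delta_k$, $k\le n$, is a difference of two values of the corresponding martingale. Doob's inequality gives $\sum\Delta_i\approx0$.

The remainder $\sum\zeta_i\cdot\varphi_i(H_i)$ is bounded in absolute value by the non-decreasing sequence $\sum\|\zeta_i\|$. By the triangle inequality, the latter has $L^2$ norm at most $\sigma\sum k_i^{-1/2}\le2\sigma|A|\sqrt n$. ∎

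We apply this to count changes of decision.

**Lemma 4.** *Let $t_i\ge0$ be $\mathscr F_i$-measurable, with $\sup_{a,i}\mathsf Et_i<\infty$ and with $(g_i,t_i)$ independent of $\mathscr F_{i-1}$. Let $y_i$ be random vectors such that, almost surely, $|v\cdot y_i|\le t_i\|\Pi_iv\|$ for all $v\in V$. Then*

$$\sum\chi\{\beta(g_i,\eta_i+y_i)\ne\beta(g_i,\eta_i)\}\approx0.$$

Proof. It suffices to count the steps with $\beta(g_i,\eta_i)=d$ and $\beta(g_i,\eta_i+y_i)=d'$, for fixed distinct $d,d'\in D_0$. With $v=\ell(g_i,d)-\ell(g_i,d')$, put $v_i=v/\|\Pi_iv\|$ if $\Pi_iv\ne0$, and $v_i=0$ otherwise. Then $u_i=\Pi_iv_i$ is a unit vector or zero. By Lemma 1(a), the event $B_i(\eta_i)$ occurs at every counted step, where

$$B_i(\eta)=\{u_i\ne0,\ |v_i\cdot\eta|\le t_i\}.$$

Let $\tau_i(r)$ be the point of $[-t_i-1,t_i+1]$ nearest to $r$. For non-random $\eta$ define

$$p_i(\eta)=P(B_i(\eta)),\qquad\varphi_i(\eta)=\mathsf E\big[\tau_i(v_i\cdot\eta)\,u_i\big].$$

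Since $\|\varphi_i\|\le1+\mathsf Et_i$, Lemma 3 applies to these mappings.

The function $\tau_i$ is non-decreasing and is the identity within distance one of $[-t_i,t_i]$. For $z\in L_i$ we have $v_i\cdot z=u_i\cdot z$, so

$$(u_i\cdot z)\big[\tau_i(v_i\cdot(\eta+z))-\tau_i(v_i\cdot\eta)\big]\ge\min\{1,(u_i\cdot z)^2\}\,\chi_{B_i(\eta)}.$$

Integrate over $z$ with respect to $\mu_i$, keeping $g_i$ and $t_i$ fixed, and then take expectations. The subtracted term vanishes because $\mu_i$ has mean zero. By (2),

$$0\le\gamma\,p_i(\eta)\le\int z\cdot\varphi_i(\eta+z)\,d\mu_i(z).$$

At $\eta=\eta_i$ the integral equals $\mathsf E(z_i\cdot\varphi_i(H_i)\mid h_1,\dots,h_{i-1})$. The sum of these conditional expectations differs from $\sum z_i\cdot\varphi_i(H_i)$ by a negligible martingale. Lemma 3 therefore gives $\sum p_i(\eta_i)\approx0$.

Finally, the independence hypothesis makes $\chi_{B_i(\eta_i)}-p_i(\eta_i)$ bounded martingale differences with respect to $\mathscr F_i$. Hence $\sum\chi_{B_i(\eta_i)}\approx0$. ∎

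## MAIN THEOREMS

In this section $b_n$ is any positive monotone sequence with $\sum_{n=1}^\infty b_n^2<\infty$. The total losses of the two decision processes are

$$W_n=\sum w(m_i,\beta(g_i,\bar h_{i-1})),\qquad W_n'=\sum w(m_i,\beta(g_i,\bar h_i)).$$

Both will be compared with $W_n^*=\sum w(m_i,\beta(g_i,\eta_i))$. The first result contains Theorem 3 of [8].

**Theorem 1.** *Under* (i)–(v), *the sequence $W_n-n\varrho(\bar a_n)$ is negligible. In particular,*

$$b_n\big(W_n-n\varrho(\bar a_n)\big)\to0\quad\text{a.s. uniformly in }a.$$

Proof. By (1),

$$\sum z_i\cdot s(H_i)\le\sum\big(\varrho(H_i)-\varrho(\eta_i)\big)\le\sum z_i\cdot s(\eta_i).$$

The left side is negligible by Lemma 3, and the right side is a negligible martingale. Also by (1), $|\varrho(H_n)-n\varrho(\bar a_n)|$ is at most a constant times $\|\sum z_i\|$, which is negligible. Telescoping gives

$$T_n:=\sum\big(\varrho(\eta_i)-\varrho(H_{i-1})\big)\approx\varrho(H_n)\approx n\varrho(\bar a_n).\tag{3}$$

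If $\xi$ is $\mathscr F_{i-1}$-measurable, (iv) shows that $w(m_i,\beta(g_i,\xi))$ has conditional expectation $a_i\cdot s(\xi)$ given $\mathscr F_{i-1}$. Together with (1), this yields

$$W_n^*\approx\sum a_i\cdot s(\eta_i)\le T_n\le\sum a_i\cdot s(H_{i-1})\approx W_n.\tag{4}$$

So far (v) has not been used. Under (v), Lemma 1(b) allows $y_i=-a_i$ and $t_i=2$ in Lemma 4. As $w$ is bounded, $W_n\approx W_n^*$. Now (3) and (4) give

$$W_n\approx W_n^*\approx n\varrho(\bar a_n),\tag{5}$$

and Lemma 2 gives the convergence. ∎

The second process uses $g_i$ and $h_i$ together, so their joint dependence on the past matters. We use the condition

(vi) either $(g_i,h_i)$ is independent of $\mathscr F_{i-1}$ for all $a$ and $i$, or all the laws of the $h_i$ have bounded support.

The first alternative holds when $h_i=\psi(g_i)$, the case that motivates Theorem 4 of [8]. That theorem does not list (vi), but its proof treats the earlier estimates as independent of the pair $(g_i,h_i)$, at formula (12) there.

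**Theorem 2.** *Under* (i)–(iv) *and* (vi), *the sequence $(W_n'-n\varrho(\bar a_n))^+$ is negligible, and*

$$b_n\big(W_n'-n\varrho(\bar a_n)\big)^+\to0\quad\text{a.s. uniformly in }a.$$

*If* (v) *also holds, both assertions are true without taking the positive part.*

Proof. Since $z_i\in L_i$ a.s., we have $|v\cdot z_i|\le\|z_i\|\,\|\Pi_iv\|$. Apply Lemma 4 with $y_i=z_i$. Take $t_i=\|z_i\|$ in the first case of (vi), and a constant bound for $\|z_i\|$ in the second. This gives $W_n'\approx W_n^*$.

By (3) and (4), $W_n^*-n\varrho(\bar a_n)$ is bounded above by a negligible sequence. Under (v) it is negligible, by (5). Lemma 2 completes the proof. ∎

**Note.** By the Schwarz inequality, the theorems also bound the difference between the average risk and $\varrho(\bar a_n)$ by a constant times $n^{-1/2}$. Under their respective hypotheses, this gives the three risk bounds stated without proof at the end of [8].

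The proofs are now complete. The following example shows that both parts of Theorem 2 can fail if (vi) is omitted. Theorem 4 of [8] therefore needs some such condition.

**Example.** Let $A=D=\{-1,1\}$ and $w(m,d)=\chi\{m\ne d\}$. Let $\nu_m$ have Lebesgue density $(1+mx)|x|^{-0.9}/20$ on $[-1,1]$. Apart from ties, $\beta(x,\xi)$ is the sign of $(\xi)_1-(\xi)_{-1}+x((\xi)_1+(\xi)_{-1})$.

We construct $h_i$ recursively as a function of $g_1,\dots,g_i$, with coordinate sum one. Put

$$S_i=(\eta_i)_1-(\eta_i)_{-1},\qquad Y_i=m_i(S_i+ig_i).$$

The conditional distribution function $G_i$ of $Y_i$ given $g_1,\dots,g_{i-1}$ is continuous. Let $U_i$ be the fractional part of $G_i(Y_i)-G_i(0)$. It is uniform on $(0,1)$ and independent of $g_1,\dots,g_{i-1}$, so the $U_i$ are independent. Define $h_i=a_i+z_i$ by

$$q_i=\tfrac32-U_i^{-1/3},\qquad(z_i)_{m_i}=q_i/2,\qquad(z_i)_{-m_i}=-q_i/2.$$

The $q_i$ have mean zero and finite positive variance, and (i)–(v) hold. Apart from ties, $\beta(g_i,\eta_i)$ is correct exactly when $Y_i>0$, and $\beta(g_i,H_i)$ exactly when $Y_i+q_i>0$.

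Passing from $\eta_i$ to $H_i$ can repair a wrong decision only if $0\le q_i\le1/2$. The number of such steps is negligible, by Lemma 4 with $y_i=z_i\chi\{\|z_i\|\le1\}$ and $t_i=1$.

Now take $m_i=(-1)^i$. Lemma 2, applied to $\sum m_iq_i$, shows that almost surely $|S_i|\le i^{0.51}$ for all large $i$. For such $i$, the values $0\le Y_i\le i^{0.12}$ correspond to $|g_i|\le2i^{-0.49}$. On this interval the conditional density of $Y_i$ is therefore at least $ci^{-1+0.441}$, with a constant $c>0$. Thus, eventually,

$$G_i(i^{0.12})-G_i(0)\ge ci^{-0.439}>i^{-0.45}.$$

Almost surely, for all large $i$, the event $U_i\le i^{-0.45}$ consequently forces $0<Y_i<i^{0.12}$ and $q_i\le\frac32-i^{0.15}$. A correct decision then becomes wrong. By Lemma 2 applied to their centred indicators, the number of these independent events up to step $n$ is a.s. asymptotic to $n^{0.55}/0.55$. Since (5) holds without (vi), we obtain

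$$\liminf_{n\to\infty}n^{-0.55}\big(W_n'-n\varrho(\bar a_n)\big)>0\quad\text{a.s.},$$

although $b_n=n^{-0.55}$ is monotone and square summable.
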